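\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Clip}{\mathsf{Clip}}
\newcommand{\Sc}{\mathsf{Sc}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{\Large\bf The Joint Cost of Record-Level Differential Privacy and\\ Byzantine Robustness in Trusted-Server Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL), the server should aggregate client updates in a way that is differentially private (DP) for each record and robust to Byzantine clients. Existing results suggest that the two costs add when the server is trusted. We show that this fails for dimension-free robustness, and we determine the missing term. In our model the server receives one vector in $\R^d$ from each of $n$ clients, and one record moves one vector by at most $\Delta$. Up to $f$ clients are Byzantine, where $1\leqslant f\leqslant n/12$. The honest vectors have variance at most $G^2$ in every direction, and the goal is their average. Let $\tau=\Delta/\epsilon$. For $\epsilon\leqslant1$, $\delta\leqslant\epsilon/\sqrt d$ and $\tau\leqslant G\sqrt n$, every $(\epsilon,\delta)$-DP aggregator has error at least a constant times
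\[
G\sqrt{f/n}\;+\;\tau\sqrt d/n\;+\;\min\Big\{\tau f/n,\ G\sqrt{\min\{d,n\}/n}\Big\}.
\]
For constant $\epsilon$, two polynomial-time algorithms together attain this rate up to logarithmic factors. The third term can exceed the first two by a factor of order $n^{1/6}$. It arises because cancelling a poisoning attack reveals who took part in it. Our first algorithm also runs over many rounds against adaptive Byzantine clients, and its joint cost grows only logarithmically with the number of rounds.
\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains a model by repeatedly aggregating updates that clients compute on their own data. The aggregate is exposed to two threats. Anyone who sees it may infer individual records, and Byzantine clients may steer it by sending false updates. The standard defenses are record-level differential privacy (DP) \cite{dworkroth} and robust aggregation \cite{yin,lfh}. A basic question is whether deploying both costs more than the sum of their separate costs.

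Gu, Li and Xiong \cite{dpbrem} proposed DP-BREM to keep the two costs apart. Their aggregator, centered clipping, is no more sensitive to a record than the average is. Noise can therefore be added once, after aggregation, by a trusted server or by a secure protocol that emulates one. In their error bound for i.i.d.\ clients, the noise and the number of Byzantine clients enter as separate summands. Xiang et al.\ \cite{xiang} recently proved a tight additive rate for heterogeneous clients under client-level DP.

Both works measure the spread of the honest updates by the \emph{trace} of their covariance. The strongest robust aggregators depend only on its \emph{largest eigenvalue} $G^2$, which can be smaller by a factor of $\min\{d,n\}$ for $n$ clients in dimension $d$. With $f$ Byzantine clients they have the dimension-free error $O(G\sqrt{f/n})$ \cite{dkk,scv,trilemma,cafcor}. If one record moves an update by at most $\Delta$, then privacy alone costs $\tilde O(\tau\sqrt d/n)$, where $\tau=\Delta/\epsilon$. The natural goal for the approach of \cite{dpbrem} is thus an aggregator whose error is the sum of these two terms.

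In this paper, we prove that no such aggregator exists in general. Suppose that $1\leqslant f\leqslant n/12$, $\epsilon\leqslant 1$, $\delta\leqslant\epsilon/\sqrt d$ and $\tau\leqslant G\sqrt n$. For constant $\epsilon$, the optimal error is, up to logarithmic factors,
\begin{equation}
\label{eq:psi}
\Psi=\underbrace{G\sqrt{\frac fn}}_{\text{robustness}}+\underbrace{\frac{\tau\sqrt d}{n}}_{\text{privacy}}+\underbrace{\min\bigg\{\frac{\tau f}{n},\ G\sqrt{\frac kn}\bigg\}}_{\text{joint cost}},\qquad k=\min\{d,n\}.
\end{equation}
The term $\tau f/n$ is the damage that $f$ clients do to the plain average by shifting their updates by $\tau$. In the range where it dominates, a non-private filter defeats this attack, while no private aggregator improves on the noisy average by more than a constant factor. Table~\ref{tab:compare} compares our bounds with earlier ones. Our main contributions are:

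1) We prove the lower bound $\Omega(\Psi)$ for every DP aggregator under the above conditions (Theorem~\ref{thm:lower}). The attack behind the joint cost is non-adaptive: all Byzantine clients add the same random vector to their updates. If local datasets are exponentially large in $d$, the bound also holds for a server that sees every record (Theorem~\ref{thm:raw}).

2) We propose DP-SPEX, a multi-round protocol based on \textbf{SP}ectral clipping and the \textbf{EX}pulsion of clients (Section~\ref{sec:spex}). With high probability, its output in every round is within $\tilde O(G\sqrt{f/n}+\tau f/n)$ of the honest average, apart from the Gaussian noise that a non-robust protocol would also add. In particular, the two costs do add, up to logarithmic factors, whenever $f\leqslant\sqrt d$.

3) We propose DP-NW, a one-round aggregator with \textbf{N}oisy \textbf{W}eights, for the other branch of the minimum (Section~\ref{sec:nw}). This completes the minimax rate for constant $\epsilon$ (Theorem~\ref{thm:main}).

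\begin{table}[t]
\centering\small
\caption{Error under the spectral bound $G$, ignoring logarithmic factors}
\label{tab:compare}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|l}
\hline
Approach & Server & Error\\
\hline
Safe-DSHB \cite{trilemma} & untrusted & $G\sqrt{f/n}+\tau\sqrt{d/n}+\tau\sqrt{f/n}$\\
CafCor \cite{cafcor} & untrusted & $G\sqrt{f/n}+\tau\sqrt{fd}/n+\tau\sqrt{f/n}$\\
Trimmed mean with central noise \cite{xiang} & trusted & $G\sqrt{fk/n}+\tau\sqrt d/n$\\
\hline
DP-SPEX (one round) & trusted & $G\sqrt{f/n}+\tau\sqrt d/n+\tau f/n$\\
DP-NW (constant $\epsilon$) & trusted & $G\sqrt{f/n}+\tau\sqrt d/n+G\sqrt{k/n}$\\
Lower bound (Theorem~\ref{thm:lower}) & trusted & the smaller of the two rows above\\
\hline
\end{tabular}

\smallskip
\parbox{0.92\linewidth}{\footnotesize The first three rows are square roots of training errors for strongly convex losses, rewritten in our notation. The results of \cite{cafcor,xiang} are for client-level DP, where $\Delta$ is of the order of the clipping bound.}
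\end{table}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $1/\delta$ and, where they occur, in the number of rounds $T$ and the inverse failure probability $1/\beta$. Let $\Clip_C(x)=x\min\{1,C/\|x\|\}$. This is a Euclidean projection onto a closed convex set. For any such projection $\Pi$, both $\Pi$ and $\mathrm{Id}-\Pi$ are $1$-Lipschitz. Statements about running time ignore numerical precision.

\subsection{Differential Privacy (DP)}

\begin{definition}[$(\epsilon,\delta)$-DP \cite{dworkroth}]
A randomized map $\cA$ is $(\epsilon,\delta)$-DP if $\Prob[\cA(x)\in O]\leqslant e^\epsilon\,\Prob[\cA(x')\in O]+\delta$ for all neighboring inputs $x,x'$ and all events $O$.
\end{definition}

\textbf{Privacy Accountant.} We use four facts about zero-concentrated DP (zCDP) \cite{bunsteinke}. Adding $\cN(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. An $(\epsilon_0,0)$-DP mechanism is $\epsilon_0^2/2$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$. Throughout, $\epsilon,\delta\in(0,1]$ and
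\begin{equation}
\label{eq:rho}
\rho=\frac{\epsilon^2}{49\ln(6/\delta)},\qquad\text{so that $\rho$-zCDP implies $(\epsilon/3,\delta/6)$-DP.}
\end{equation}

\textbf{AboveThreshold.} This mechanism adds $\Lap(2\sigma)$ to a threshold. It then adds fresh $\Lap(4\sigma)$ noise to each of a sequence of adaptively chosen queries of sensitivity $\Delta$, and it stops at the first noisy value that reaches the noisy threshold. Its stopping time is $(\Delta/\sigma,0)$-DP \cite[Section~3.6]{dworkroth}.

\subsection{Byzantine Attacks and Defenses}

For vectors $x_1,\dots,x_n\in\R^d$ and a nonempty set $V\subseteq[n]$, let $\bar x_V$ be the average over $V$, and let $\Sc(V)=\sum_{i\in V}(x_i-\bar x_V)(x_i-\bar x_V)^\top$ be the scatter matrix. If $V'\subseteq V$, then $\Sc(V')\preceq\Sc(V)$. We also use
\begin{equation}
\label{eq:scatter}
\Big\|\sum_{i\in V}c_i(x_i-\bar x_V)\Big\|^2\leqslant\|\Sc(V)\|_{\op}\sum_{i\in V}c_i^2,
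\qquad
\sum_{i,j\in V,\ i<j}(x_i-x_j)(x_i-x_j)^\top=|V|\,\Sc(V).
\end{equation}
The first inequality says that a few clients can move the average far only by creating a large eigenvalue. Spectral filters \cite{dkk,cafcor} exploit this by deleting or down-weighting the clients that contribute most to that eigenvalue.

\section{Problem Statement and Motivation}

\subsection{Problem Statement}
\label{sec:problem}

\textbf{System Model.} Each of $n$ clients sends one vector $x_i\in\R^d$ to a trusted server, which publishes $\cA(x)\in\R^d$. We call the randomized map $\cA$ an \emph{aggregator}. Two inputs are \emph{neighboring} if they differ in one client's vector, by at most $\Delta$ in norm. For example, if $x_i$ averages $m$ per-record gradients of norm at most $R$, then replacing a record gives $\Delta=2R/m$. The same bound holds for client momentum, which is a convex combination of such averages (cf.\ \cite[Lemma~2]{dpbrem}).

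In a protocol with $T$ rounds, the vector $x_i^t$ may depend on everything published before round $t$. We then assume that, for each fixed published history, replacing a record of client $i$ moves each $x_i^t$ by at most $\Delta$.

\textbf{Threat Model.} There are two adversaries.

1) Privacy Attack. The attacker sees everything that the server publishes. The messages of the other clients, Byzantine or not, depend on the attacked record only through the published history.

2) Byzantine Attack. An unknown set $\cH$ of at least $n-f$ clients is honest, where $1\leqslant f\leqslant n/12$ throughout. This set is the same in all rounds, and the other clients send arbitrary vectors. The honest vectors satisfy the spectral heterogeneity bound of \cite{trilemma,cafcor}:
\begin{equation}
\label{eq:het}
\frac1{|\cH|}\Sc(\cH)\preceq G^2I.
\end{equation}
The server knows $f$, $G$ and $\Delta$. We write $\mu=\bar x_{\cH}$, $\Gamma=G\sqrt n$, $\tau=\Delta/\epsilon$ and $k=\min\{d,n\}$. Thus $\Sc(\cH)\preceq\Gamma^2I$ and $\operatorname{tr}\Sc(\cH)\leqslant k\Gamma^2$.

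\textbf{Objectives.} An aggregator has \emph{error} $\gamma$ if $\Prob[\|\cA(x)-\mu\|\leqslant\gamma]\geqslant9/10$ for every $x$ and every $\cH$ as above. The minimax error $\mathcal E$ is the infimum of $\gamma$ over all $(\epsilon,\delta)$-DP aggregators.

\subsection{Challenges and Baselines}

\textbf{Limitation 1: known low-sensitivity aggregators are not dimension-free.} Centered clipping and the coordinate-wise trimmed mean have sensitivity $O(\Delta/n)$. Their guarantees depend on the trace of the covariance \cite{lfh,mixing}, so under \eqref{eq:het} they give only $O(G\sqrt{fk/n})$.

\textbf{Limitation 2: filtering amplifies sensitivity.} One record can decide whether a filter deletes a client. Condition \eqref{eq:het} allows that client to lie at distance about $\Gamma$ from $\mu$. The deletion then moves the aggregate by about $\Gamma/n$, however small $\Delta$ is.

\textbf{Limitation 3: the cost of filtering accumulates.} A filter that runs afresh in each of $T$ rounds must divide its privacy budget among them. Its mistakes cause bias, which does not average out during training.

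Section~\ref{sec:minimax} shows that Limitation 2 reflects a cost that every aggregator pays. Sections~\ref{sec:spex} and~\ref{sec:nw} overcome Limitation 1 at nearly this cost, and Section~\ref{sec:spex} also overcomes Limitation 3.

\section{The Minimax Error}
\label{sec:minimax}

\subsection{Main Result}

\begin{theorem}[Minimax Error]
\label{thm:main}
Let $1\leqslant f\leqslant n/12$, $\epsilon\leqslant1$, $0<\delta\leqslant\epsilon/\sqrt d$ and $\tau\leqslant G\sqrt n$. With $\Psi$ as in \eqref{eq:psi},
\[
\Omega(\Psi)\leqslant\mathcal E\leqslant
\begin{cases}
\tilde O(\Psi),&\text{if }\tau f/n\leqslant G\sqrt{k/n},\\
\tilde O(\Psi/\epsilon),&\text{otherwise.}
\end{cases}
\]
Both upper bounds are attained in polynomial time. In particular, $\mathcal E=\tilde\Theta(\Psi)$ for constant $\epsilon$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The first upper bound follows from Theorems~\ref{thm:privacy} and~\ref{thm:error} with $T=1$ and $\beta=1/10$. The second is Theorem~\ref{thm:nw}.
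\end{proof}

\begin{corollary}[When the Costs Add]
\label{cor:gap}
Fix $n,f,d,G,\delta$ and a constant $\epsilon$ as in Theorem~\ref{thm:main}. Then
\[
\sup_{0<\tau\leqslant G\sqrt n}\ \frac{\mathcal E}{G\sqrt{f/n}+\tau\sqrt d/n}=\tilde\Theta\bigg(1+\min\bigg\{\frac f{\sqrt d},\ \sqrt{\frac kf}\bigg\}\bigg).
\]
\end{corollary}
\begin{proof}
The joint cost is at most $f/\sqrt d$ times the privacy term and at most $\sqrt{k/f}$ times the robustness term. This gives the upper bound, and it settles the case $f\leqslant\sqrt d$. If $f>\sqrt d$, both comparisons are equalities at $\tau=\Gamma\sqrt k/f\leqslant\Gamma$.
\end{proof}

\begin{example}[A Polynomial Gap]
Let $d=n$, $f=\lfloor n^{2/3}\rfloor$, $\epsilon=1$, $\delta=n^{-2}$ and $\Delta=Gn^{1/3}$, with $n$ large. Robustness alone and privacy alone each allow error $\tilde O(Gn^{-1/6})$. Together they force error $\Omega(G)$, although the fraction of Byzantine clients tends to zero.
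\end{example}

\textbf{Interpretation of Theorem~\ref{thm:main}.} For constant $\epsilon$ and up to logarithmic factors, additivity can fail exactly when $\sqrt d\ll f\ll\min\{d,n\}$. With a few silos and a large model we have $f\leqslant\sqrt d$, so the separation of costs sought in \cite{dpbrem} is compatible with dimension-free robustness. With many clients it need not be.

The joint cost never exceeds $G\sqrt{k/n}$. This is at most the sampling error of $n$ clients drawn from an isotropic population, so the term does not show up when the target is a population mean. It matters for the usual objective of heterogeneous FL, which is the average over the actual honest clients.

\subsection{Lower Bound Analysis}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Under the conditions of Theorem~\ref{thm:main}, every $(\epsilon,\delta)$-DP aggregator has error at least $c\Psi$, where $c>0$ is an absolute constant. This holds even if accuracy is required only when all inputs have norm at most $R_0=\Gamma+\tau\sqrt d/n$.
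\end{theorem}
\begin{proof}
(Sketch) Give $k$ clients independent Gaussian vectors $g_i\in\R^k$ of norm about $\Gamma$, and give zero to the rest. A random set $\cB$ of $f$ of these clients adds a common Gaussian vector $v$ of norm about $L\ll\tau$. An aggregator with error much smaller than $fL/n$ has cancelled $v$. Subtracting its output from the plain average therefore yields a vector $u$, of norm at most $1$, that is correlated with $v$.

The server sees $v$ only in the sums $g_i+v$, so $u$ must also be correlated with the vectors $g_i$ for $i\in\cB$. On average over $\cB$, we get $\langle u,g_i\rangle\gtrsim\Gamma^2/(fL)$. In contrast, $|\langle u,g_i\rangle|\lesssim\Gamma/\sqrt k$ on average over all $k$ clients, because the $g_i$ are nearly orthogonal. Privacy hides whether a client added $v$, so these two averages must be comparable. Hence $fL\gtrsim\Gamma\sqrt k$. See Appendix~\ref{apx:lower} for the full proof, including the other two terms.
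\end{proof}

\textbf{Remark: bounded records.} Let $m\geqslant2$, $\Delta=2R/m$ and $R\geqslant2R_0$. Take vectors $x,x'$ of norm at most $R/2$ with $\|x-x'\|\leqslant\Delta$. They are the averages of two datasets that share $m-1$ copies of $\frac{m}{2(m-1)}(x+x')$ and whose last records are $\pm\frac m2(x-x')$. All these records have norm at most $R$. So a record-level DP server that sees only the client averages is DP in our sense on the ball of radius $R/2$. After composing it with $\Clip_{R/2}$, Theorem~\ref{thm:lower} applies. The same holds for a secure protocol that emulates such a server.

\textbf{Remark: servers that see individual records.} Theorem~\ref{thm:lower} does not cover a server that receives per-record gradients, or that learns about them from minibatches. The next result shows that even such a server cannot have an additive error bound that is uniform in $m$. It needs very large local datasets, and we make no claim about moderate $m$.

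\begin{theorem}[Lower Bound with Access to Records]
\label{thm:raw}
There is an absolute constant $C$ with the following property. Let each client submit $m\geqslant(Cn)^d/\epsilon$ records in $\R^d$ of norm at most $R$, let $x_i$ be their average, and let $\Delta=2R/m$. Assume the conditions of Theorem~\ref{thm:main}, $\delta\leqslant\epsilon/(2\sqrt d)$ and $R\geqslant4R_0$. Then every record-level $(\epsilon,\delta)$-DP algorithm that sees all $nm$ records has error $\Omega(\Psi)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:raw}.
\end{proof}

\section{DP-SPEX}
\label{sec:spex}

DP-SPEX keeps a public set $S$ of active clients and publishes their noisy average. A private monitor raises an alarm when the active vectors have a large singular value, and the server then expels some clients permanently. The results of this section and the next do not need the conditions $\delta\leqslant\epsilon/\sqrt d$ and $\tau\leqslant G\sqrt n$.

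\subsection{Algorithm Design}

For a failure probability $\beta\in(0,1)$ and $\rho$ as in \eqref{eq:rho}, set
\begin{equation}
\label{eq:params}
h=\sum_{s=1}^f\frac1s,\quad \Lambda=9\sqrt h\,\Gamma,\quad \ell=\ln\frac{n^3T}{\beta},\quad
\sigma=\Delta\sqrt{\frac{2f}{\rho}},\quad \sigma_T=\frac\Delta n\sqrt{\frac{2T}{\rho}},\quad
\pi_s=\frac1{\sqrt{sh}}+\frac1{\sqrt f}.
\end{equation}

\textbf{Spectral Clipping.} Let $Z$ be the matrix with rows $x_i-\bar x_S$ for $i\in S$, and let $Z=\sum_j\zeta_ju_jv_j^\top$ be its singular value decomposition. Centered clipping caps the norm of each row. We cap the singular values at $\Lambda$ instead, and we examine the part that was cut off:
\begin{equation}
\label{eq:scores}
Y=\sum\nolimits_j(\zeta_j-\Lambda)_+\,u_jv_j^\top,\qquad a_i(S)=\|Y_i\|,\qquad \nu(S)=\|Y\|_F.
\end{equation}
Here $Y_i$ is the row of client $i$, and $a_i(S)$ is that client's \emph{score}.

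\textbf{Expulsion.} A \emph{look} is a release of $\nu(S)$ or of the vector $a(S)$, with $\cN(0,\sigma^2)$ noise in each coordinate. An attack spread over many clients gives each of them a small score, so more looks are needed to locate it. Algorithm~\ref{alg:spex} therefore expels $s$ clients when it has used $s$ looks at the scores. This keeps the total number of looks at $O(f)$.

\begin{algorithm}[t]
\caption{DP-SPEX}
\label{alg:spex}
\small
\begin{algorithmic}[1]
\REQUIRE The parameters in \eqref{eq:params}.
\STATE Set $S=[n]$ and draw the secret threshold $\nu_0=40\sigma\ell+\Lap(2\sigma)$.
\FOR{$t=1,\dots,T$}
\STATE Receive the vectors $x_i^t$. Below, $a(S)$ and $\nu(S)$ are computed from them via \eqref{eq:scores}.
\WHILE{$\nu(S)+\Lap(4\sigma)\geqslant\nu_0$ (an \emph{alarm})}
\STATE Take one look $\tilde\nu$ at $\nu(S)$.
\FOR{$s=1,\dots,f$}
\STATE Take one look at $a(S)$. Let $\tilde a$ be the average of the $s$ such looks since this alarm.
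\STATE If at least $s$ clients have $\tilde a_i\geqslant\tilde\nu\pi_s/4$, remove the first $s$ of them from $S$ and exit this loop.
\ENDFOR
\STATE Redraw $\nu_0$.
\ENDWHILE
\STATE Publish $\hat x^t=\bar x^t_S+\cN(0,\sigma_T^2I)$.
\ENDFOR
\end{algorithmic}
The protocol aborts if the inner loop ends without a removal, or if it would take more than $4f$ looks in total.
\end{algorithm}

\textbf{Remark on Efficiency.} Each client sends one vector per round. The server computes at most $T+2f+1$ singular value decompositions in total.

\subsection{Privacy Analysis}

\begin{lemma}[DP Sensitivity]
\label{lem:sens}
For each fixed $S$, both $a(S)$ and $\nu(S)$ have Euclidean sensitivity at most $\Delta$.
\end{lemma}
\begin{proof}
Centering is an orthogonal projection, so neighboring inputs give $\|Z-Z'\|_F\leqslant\Delta$. The matrix $Z-Y$ is the Frobenius projection of $Z$ onto the convex set $\{\|\cdot\|_{\op}\leqslant\Lambda\}$. Hence $\|Y-Y'\|_F\leqslant\Delta$, and both claims follow from the triangle inequality.
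\end{proof}

\begin{theorem}[Privacy Analysis]
\label{thm:privacy}
The whole transcript of DP-SPEX, including the alarms, the looks and the identities of the expelled clients, is $(\epsilon,\delta)$-DP. This does not require \eqref{eq:het}.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:privacy}.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}[Aggregation Error]
\label{thm:error}
Suppose that \eqref{eq:het} holds in every round, and let $\mu^t$ be the honest average in round $t$. With probability at least $1-\beta$, whatever the Byzantine clients send, DP-SPEX does not abort and expels at most $f$ honest clients. On the same event, in every round the average used in Line 12 satisfies
\[
\|\bar x^t_S-\mu^t\|\leqslant b:=20\,G\sqrt{\frac{fh}n}+\frac{131\,f\Delta\ell}{n\sqrt\rho},
\]
and
\[
\|\hat x^t-\mu^t\|\leqslant E_T:=b+\sigma_T\big(\sqrt d+\sqrt{2\ell}\big)=\tilde O\bigg(G\sqrt{\frac fn}+\frac{\tau f}n+\frac{\tau\sqrt{Td}}n\bigg).
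\]
\end{theorem}
\begin{proof}
(Sketch) The honest rows of $Y$ equal a small common vector plus deviations that carry only an $O(1/h)$ share of $\|Y\|_F^2$. Hence fewer than $s/2$ honest clients can pass the test at step $s$. The Byzantine rows carry most of $\|Y\|_F^2$ and $\sum_s\pi_s^2\leqslant4$, so some step succeeds. When there is no alarm, $\|Z\|_{\op}$ is small and \eqref{eq:scatter} bounds the error. See Appendix~\ref{apx:error}.
\end{proof}

Now let honest client $i$ send the gradient $\nabla F_i(\theta_{t-1})$ of its local loss, and let $F$ be the average of the honest losses.

\begin{corollary}[Convergence Rate of DP-SPEX]
\label{cor:conv}
Suppose that, at every $\theta$, the local gradients have sensitivity $\Delta$ and satisfy \eqref{eq:het}. Let $F$ be $M$-smooth with $F(\theta_0)-\inf F\leqslant F_0$, and let $\theta_t=\theta_{t-1}-\hat x^t/M$. Then training is $(\epsilon,\delta)$-DP, and with probability at least $1-\beta$,
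\[
\frac1T\sum_{t=1}^T\|\nabla F(\theta_{t-1})\|^2\leqslant\frac{2MF_0}T+E_T^2.
\]
If $F$ is also $\lambda$-strongly convex, then on the same event $F(\theta_T)-\inf F\leqslant e^{-\lambda T/M}F_0+E_T^2/(2\lambda)$.
\end{corollary}
\begin{proof}
Smoothness gives
\[
F(\theta_t)\leqslant F(\theta_{t-1})-\frac{\|\nabla F(\theta_{t-1})\|^2}{2M}+\frac{\|\hat x^t-\nabla F(\theta_{t-1})\|^2}{2M}.
\]
Apply Theorem~\ref{thm:error} and sum over $t$. For the second claim, substitute $\|\nabla F\|^2\geqslant2\lambda(F-\inf F)$ and unroll the recursion.
\end{proof}

\textbf{Remark: optimality for learning.} For strongly convex losses with $M/\lambda=O(1)$, logarithmically many rounds give excess loss
\[
\tilde O\bigg(\frac1\lambda\Big(\frac fnG^2+\frac{(f^2+d)\,\tau^2}{n^2}\Big)\bigg).
\]
For the loss $\frac12\|\theta-z\|^2$, client $i$ has gradient $\theta-x_i$, where $x_i$ is its average record. If clients send only their full local gradients, then the final model $\hat\theta$ is an aggregator of $x$, and its excess loss is $\frac12\|\hat\theta-\mu\|^2$. So in the first case of Theorem~\ref{thm:main}, the displayed rate is optimal among such protocols up to logarithmic factors.

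\section{DP-NW with Noisy Weights}
\label{sec:nw}

When $\tau f/n>G\sqrt{k/n}$, the bound of Theorem~\ref{thm:error} is no longer optimal. DP-NW does not try to identify anyone. It computes filter weights exactly and adds mean-zero noise to them. The noisy weights hide who was filtered, and the filtered clients still have weight zero in expectation.

\textbf{Phase 1: Stable Weights.} The server computes the minimizer $q$ of $J(q)=\sum_i(q_i+q_i^2)$ over the closed convex set
\begin{equation}
\label{eq:K}
\mathcal K(x)=\Big\{q\in[0,1]^n:\ \sum\nolimits_{i<j}(1-q_i-q_j)_+\,(x_i-x_j)(x_i-x_j)^\top\preceq n\Gamma^2I\Big\}.
\end{equation}
This is a semidefinite program of polynomial size, and $q=\mathbf 1$ is always feasible. The server sets $\omega_i=(1-4q_i)_+$ and $p=\omega/\max\{\|\omega\|_1,n/3\}$.

\textbf{Phase 2: Noise on the Weights.} The server draws $\tilde p=p+\cN(0,\sigma_1^2I_n)$ with $\sigma_1=144/(n\sqrt{2\rho})$. It adds the same constant to all entries of $\tilde p$ to obtain a vector $w$ whose entries sum to $1$. These entries may be negative.

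\textbf{Phase 3: Aggregation.} Let $x_0$ be the coordinate-wise trimmed mean \cite{yin}, which drops the $f$ largest and $f$ smallest values in each coordinate. The server publishes
\[
\sum\nolimits_iw_iy_i+\cN(0,\sigma_2^2I_d),\qquad y_i=x_0+\Clip_{10\Gamma}(x_i-x_0),\qquad\sigma_2=\frac{3\Delta\|w\|_\infty}{\sqrt{2\rho}}.
\]

\begin{theorem}[Guarantees of DP-NW]
\label{thm:nw}
DP-NW is $(\epsilon,\delta)$-DP and has error
\[
O\bigg(G\sqrt{\frac{f+k}{n\rho}}+\frac{\Delta\sqrt{d\ln n}}{n\rho}\bigg)=\frac1\epsilon\cdot\tilde O\bigg(G\sqrt{\frac{f+k}n}+\frac{\tau\sqrt d}n\bigg).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:nw}.
\end{proof}

\section{Related Work}

\textbf{FL with DP and Byzantine Robustness.} The closest works are DP-BREM \cite{dpbrem}, whose combination of record-level privacy and central noise we adopt, and that of Xiang et al.\ \cite{xiang}. Both assume trace bounds, so our lower bound does not contradict them. Allouah et al.\ \cite{trilemma} characterized the error when each client's messages must be private from the server, and CafCor \cite{cafcor} reduces that error with correlated noise. Cheu, Smith and Ullman \cite{cheu} showed that local DP magnifies manipulation, which gives a term of order $f/(n\epsilon)$. In their setting the attacker hides in the honest clients' noise. In ours the server sees exact inputs, and only its output must be private. Ng, Berrett and Yu \cite{ng} study univariate estimation with contaminated batches and site-level privatization. They find that the costs separate when sample sizes and budgets are equal.

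\textbf{Private and Robust Estimation.} A large literature treats the central model when the unit of privacy is also the unit of corruption \cite{liu,kmv,hkmn}. In that setting robust estimators can often be converted into private ones \cite{hkmn}. Our neighboring relation is finer than the unit of corruption, as in metric privacy \cite{metric}. Iverson et al.\ \cite{iverson} bound the sensitivity of mean estimators to the replacement of whole samples.

\textbf{Techniques.} Lemma~\ref{lem:trace} is a Gaussian form of the fingerprinting lemma \cite{buv,dssuv,klsu}, and our proofs for the first two terms of $\Psi$ follow standard arguments. To our knowledge, its use to trace the \emph{poisoners} through the correction that a robust aggregator applies is new. DP-SPEX combines singular value thresholding \cite{svt}, spectral filtering \cite{dkk}, the permanent removal of clients \cite{alistarh}, and the use of AboveThreshold to pay only for updates \cite{hardt}. An earlier private filter, for a single dataset, releases noisy covariance matrices \cite{liu}. The idea of stabilizing weights with a strongly convex objective, used in DP-NW, is from \cite{kmv}.

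\section{Conclusions}

We determined the error of trusted-server aggregation under record-level DP and spectral heterogeneity, up to logarithmic factors, for constant $\epsilon$ and under the conditions of Theorem~\ref{thm:main}. The error contains a joint cost that can dominate both separate costs by a polynomial factor. DP-SPEX pays a joint cost of $\tilde O(\tau f/n)$ over an entire training run.

Some cases are not settled here. For small $\epsilon$, a factor $1/\epsilon$ separates our bounds in the second case of Theorem~\ref{thm:main}. Our algorithms need a bound on $G$. Finally, our lower bound for servers that see individual records needs exponentially large local datasets.

\appendix

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
\label{apx:lower}

Let $\cA$ be $(\epsilon,\delta)$-DP with error $\gamma$ on inputs of norm at most $R_0$. We first collect three tools.

\textbf{Group Privacy.} A move of one client's vector by at most $\tau/2$ splits into $\lfloor1/\epsilon\rfloor$ moves of length at most $\Delta$. The outputs on two such inputs $x,x'$ are therefore $(1,e\delta/\epsilon)$-indistinguishable. Since $\delta\leqslant\epsilon/\sqrt d$, integrating over level sets gives, for every bounded $\phi\geqslant0$,
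\begin{equation}
\label{eq:group}
\E\,\phi(\cA(x))\leqslant e\,\E\,\phi(\cA(x'))+\frac e{\sqrt d}\sup\phi.
\end{equation}

\textbf{Gaussian Bounds.} Let $\mathbf G$ have $N\leqslant K$ independent rows $g_i\sim\cN(0,\frac{r^2}KI_K)$. By \cite{ds},
\begin{equation}
\label{eq:gauss}
\E\|\mathbf G\|_{\op}\leqslant2r,\qquad\Prob[\|\mathbf G\|_{\op}>3r]\leqslant e^{-K/2}.
\end{equation}
If $v\sim\cN(0,\frac{L^2}KI_K)$, then $\|v\|^2$ has mean $L^2$ and variance $2L^4/K$. By Chebyshev's inequality, $\Prob[\|v\|>2L]\leqslant1/K$. For $K\geqslant10^4$, it also gives $0.9L\leqslant\|v\|\leqslant1.1L$ with probability at least $0.99$.

\begin{lemma}[Tracing]
\label{lem:trace}
Let $K\geqslant10^4$. Let $v$ and $g_1,\dots,g_N$ be as above, and let $\cB\subseteq[N]$ be a random set, all independent. Put $x_i=g_i+\mathbf 1[i\in\cB]\,v$. Suppose that a randomized function $\hat v\in\R^K$ of $x$ satisfies $\Prob[\|\hat v-v\|\leqslant L/5]\geqslant0.86$. Then $u=\Clip_1(\hat v/L)$ satisfies
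\[
\E\sum\nolimits_{i\in\cB}\langle u,g_i\rangle\geqslant\frac{r^2}{20L}.
\]
\end{lemma}
\begin{proof}
Condition on $\cB$. The centered vector $\xi=\frac K{L^2}v-\frac K{r^2}\sum_{i\in\cB}g_i$ is jointly Gaussian with $x$. Its cross-covariance with $x_j$ is $\mathbf 1[j\in\cB](I-I)=0$. So $\xi$ is independent of $x$, and $\E\langle u,\xi\rangle=0$. Averaging over $\cB$ gives
\[
\E\sum\nolimits_{i\in\cB}\langle u,g_i\rangle=\frac{r^2}{L^2}\,\E\langle u,v\rangle.
\]
With probability at least $0.85$, we have both $\|\hat v-v\|\leqslant L/5$ and $0.9L\leqslant\|v\|\leqslant1.1L$. On this event $\|u-v/L\|\leqslant0.2+0.1$, so $\langle u,v\rangle\geqslant\|v\|(\|v\|/L-0.3)\geqslant0.54L$. By Cauchy--Schwarz, the complement contributes at least $-\sqrt{0.15}\,L$ to the expectation. Hence $\E\langle u,v\rangle\geqslant(0.85\cdot0.54-\sqrt{0.15})L\geqslant L/20$.
\end{proof}

It suffices to bound $\gamma$ below by a constant times each term of $\Psi$.

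\textbf{The Robustness Term.} Let $f$ clients send $\Gamma e_1/\sqrt f$ and let the others send $0$. Condition \eqref{eq:het} holds if all clients are honest, and it also holds if only those sending $0$ are. The two honest averages are $\sqrt f\,\Gamma/n$ apart. Hence
\begin{equation}
\label{eq:robust}
n\gamma\geqslant\sqrt f\,\Gamma/2.
\end{equation}

\textbf{The Joint Cost.} Let $L=10^{-4}\min\{\tau,\Gamma\sqrt k/f\}$. We show that $n\gamma\geqslant fL/40$. If $\sqrt f\,L\leqslant20\Gamma$, this follows from \eqref{eq:robust}. So assume that $\sqrt f\,L>20\Gamma$. The definition of $L$ then gives $k\geqslant10^{10}f$. Suppose for contradiction that $n\gamma\leqslant fL/10$.

\emph{The instance.} We work in a fixed $k$-dimensional subspace of $\R^d$. Projecting the output of $\cA$ onto it preserves privacy, and it does not increase the error on inputs from that subspace. Use the setting of Lemma~\ref{lem:trace} with $N=K=k$ and $r=\Gamma/5$, and let $\cB$ be a uniformly random subset of $[k]$ of size $f$. Clients $i>k$ send $0$, and $\cH=[n]\setminus\cB$.

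If $\|\mathbf G\|_{\op}\leqslant3r$, then $\Sc(\cH)\preceq9r^2I\preceq|\cH|G^2I$. If also $\|v\|\leqslant2L$, then all inputs have norm at most $3r+2L\leqslant\Gamma$. So the accuracy guarantee applies to $x$ with probability at least $0.99$.

\emph{Accuracy forces correlation.} Define
\[
\hat v=\frac1f\Big(\sum_{i=1}^nx_i-(n-f)\cA(x)\Big)=v+\frac1f\sum_{i\in\cB}g_i-\frac{n-f}f\big(\cA(x)-\mu\big).
\]
The middle term has second moment $r^2/f\leqslant L^2/10^4$, so its norm exceeds $L/10$ with probability at most $0.01$. The last term has norm at most $L/10$ with probability at least $0.89$. So Lemma~\ref{lem:trace} applies. With $u=\Clip_1(\hat v/L)$ and $Q_i=|\langle u,g_i\rangle|$, it gives
\begin{equation}
\label{eq:large}
\E\sum\nolimits_{i\in\cB}Q_i\geqslant\frac{r^2}{20L}.
\end{equation}

\emph{Privacy limits correlation.} Fix $\mathbf G$ and $v$ with $\|v\|\leqslant\tau/2$. The sum $\sum_ix_i=\sum_ig_i+fv$ does not depend on $\cB$. Hence $Q_i$ is a fixed function of $\cA(x)$, with values in $[0,\|g_i\|]$.

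Fix $i\in[k]$. Given $\cB\ni i$, choose $j$ uniformly from $[k]\setminus\cB$ and replace $i$ by $j$. By symmetry, the new set is uniform among the sets of size $f$ that do not contain $i$. This exchange moves two clients by $\|v\|$ each. Applying \eqref{eq:group} twice gives
\[
\E[Q_i\mid i\in\cB]\leqslant e^2\,\E[Q_i\mid i\notin\cB]+\frac{e(1+e)}{\sqrt d}\|g_i\|.
\]
Multiply by $\Prob[i\in\cB]=f/k$, which is at most $(2f/k)\Prob[i\notin\cB]$, and sum over $i\in[k]$. Since $\sum_{i\leqslant k}Q_i\leqslant\sqrt k\,\|\mathbf Gu\|\leqslant\sqrt k\,\|\mathbf G\|_{\op}$, we obtain
\[
\E\Big[\sum_{i\in\cB}Q_i\ \Big|\ \mathbf G,v\Big]\leqslant\frac{2e^2f}{\sqrt k}\|\mathbf G\|_{\op}+\frac{e(1+e)}{\sqrt d}\cdot\frac fk\sum_{i\leqslant k}\|g_i\|.
\]
The event $\|v\|>\tau/2$ is independent of $\mathbf G$ and has probability at most $1/k$. On it, the left side is at most $\frac fk\sum_i\|g_i\|$. Taking expectations and using \eqref{eq:gauss}, $\E\|g_i\|\leqslant r$ and $d\geqslant k$, we get
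\begin{equation}
\label{eq:small}
\E\sum\nolimits_{i\in\cB}Q_i\leqslant\big(4e^2+e(1+e)+1\big)\frac{fr}{\sqrt k}\leqslant\frac{41fr}{\sqrt k}.
\end{equation}
Together, \eqref{eq:large} and \eqref{eq:small} give $L\geqslant\Gamma\sqrt k/(4100f)$. This contradicts the definition of $L$.

\textbf{The Privacy Term.} In this part all clients are honest. If $d<1600$, then $\tau\sqrt d\leqslant40\Gamma$ and \eqref{eq:robust} suffices. Two cases remain.

\emph{Case 1: $1600\leqslant d<10^{10}n$.} Let $x_i=\frac\tau4s_ie_i$ for $i\leqslant k$, with independent uniform signs $s_i$, and let $x_i=0$ otherwise. Condition \eqref{eq:het} holds because $\tau\leqslant\Gamma$. Guess $s_i$ by the sign of the $i$th coordinate of $\cA(x)$. Flipping $s_i$ moves one vector by $\tau/2$, so by \eqref{eq:group} the guess is wrong with probability at least $(1-e/\sqrt d)/(1+e)\geqslant1/4$. A wrong guess means an error of at least $\tau/(4n)$ in that coordinate. Counting wrong guesses in expectation gives $k/4\leqslant k/10+(4n\gamma/\tau)^2$. Hence $n\gamma\geqslant\tau\sqrt k/11$, and $k\geqslant10^{-10}d$ in this case.

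\emph{Case 2: $d\geqslant10^{10}n$.} Use Lemma~\ref{lem:trace} with $N=n$, $K=d$, $r=\tau/10$ and $L=10^{-3}r\sqrt d/n$, and let all $n$ clients add $v$. With probability at least $0.99$, we have $\|\mathbf G\|_{\op}\leqslant3r$ and $\|v\|\leqslant2L$. Then \eqref{eq:het} holds and all inputs have norm at most $R_0$. Also $\E\|\mu-v\|^2=r^2/n\leqslant L^2/10^4$. Suppose that $\gamma\leqslant L/10$. Then $\hat v=\cA(x)$ meets the hypothesis of the lemma, so $\sum_i\E|\langle u,g_i\rangle|\geqslant r^2/(20L)$.

Now replace $g_i$ in the input by an independent copy $g_i'$, and let $u'$ be the resulting vector. It is independent of $g_i$, so $\E|\langle u',g_i\rangle|\leqslant r/\sqrt d$. Apply \eqref{eq:group} when $\|g_i-g_i'\|\leqslant5r=\tau/2$. By Chebyshev's inequality the opposite event has probability at most $1/d$, so by Cauchy--Schwarz it contributes at most $r/\sqrt d$. Hence $\E|\langle u,g_i\rangle|\leqslant(2e+1)r/\sqrt d\leqslant7r/\sqrt d$. This gives $L\geqslant r\sqrt d/(140n)$, a contradiction. So $\gamma>L/10=10^{-5}\tau\sqrt d/n$. \qed

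\section{Proof of Theorem~\ref{thm:raw} (Access to Records)}
\label{apx:raw}

Let $\mathcal M$ be a record-level DP algorithm with error $\gamma$. We build an aggregator for the parameters $\Delta/4$ and $G/2$ by encoding each input vector as a random dataset.

\textbf{Encoding.} Let $\eta=c_1\Delta/n$ for a small absolute constant $c_1\leqslant1/4$. Clip each input to norm $R_0$ and round it to the nearest point $[x_i]$ of the lattice $(\eta/\sqrt d)\mathbb Z^d$. Rounding moves it by at most $\eta/2$. Since $\eta\leqslant G\leqslant R_0$, we have $\|[x_i]\|\leqslant R/2$. Let $\mathcal W$ be the set of lattice points of norm at most $R/m=\Delta/2$. A volume comparison gives $|\mathcal W|\leqslant(C'n)^d$ for an absolute constant $C'$. Put $P=\lceil2\sqrt d/\epsilon\rceil$. If $C$ is large enough, then $P|\mathcal W|\leqslant m/4$.

For each client and each $z\in\mathcal W$, reserve $P$ slots and draw an independent $N_z$ uniformly from $\{0,\dots,P\}$. Fill the first $N_z$ of these slots with the record $mz$, which has norm at most $R$, and fill the rest with $0$. Fill all unreserved slots with the single vector that makes the client's average equal to $[x_i]$. This vector has norm at most $\frac43(R/2+R/4)=R$. The aggregator runs $\mathcal M$ on these datasets.

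\textbf{Privacy.} If $\|x_i-x_i'\|\leqslant\Delta/4$, then $z=[x_i']-[x_i]$ lies in $\mathcal W$. Couple the two encodings by $N_z'=N_z+1\bmod(P+1)$, keeping all other counts equal. Unless $N_z=P$, the extra record $mz$ accounts for the whole change in the average. The filler vector is then unchanged, and the two datasets differ in at most one record. So the aggregator is $(\epsilon,\delta+\frac1{P+1})$-DP, and $\delta+\frac1{P+1}\leqslant\epsilon/\sqrt d$.

\textbf{Error.} Consider inputs of norm at most $R_0$ that satisfy \eqref{eq:het} with $G/2$. Rounding increases the standard deviation in any direction by at most $\eta/2\leqslant G/2$, so the rounded inputs satisfy \eqref{eq:het} with $G$. The aggregator therefore has error at most $\gamma+\eta$. Theorem~\ref{thm:lower} gives $\gamma+\eta\geqslant c\Psi/4$. Since $\eta\leqslant c_1\Psi$, taking $c_1\leqslant c/8$ gives $\gamma\geqslant c\Psi/8$. \qed

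\section{Proof of Theorem~\ref{thm:privacy} (Privacy Analysis)}
\label{apx:privacy}

The protocol touches the data through three components: the monitor, the looks and the outputs. The set $S$, the order of the calls and the decision to abort are functions of their published answers. For each fixed history, the queries have the sensitivities given by Section~\ref{sec:problem} and Lemma~\ref{lem:sens}. Each component is $\rho$-zCDP against an adaptive analyst, for the following reasons.

1) There are at most $4f$ looks, and each costs $\Delta^2/(2\sigma^2)=\rho/(4f)$.

2) A completed alarm uses at least two looks. So the monitor consists of at most $2f+1\leqslant4f$ consecutive runs of AboveThreshold, and each costs $(\Delta/\sigma)^2/2=\rho/(4f)$.

3) Expelling $s$ clients uses $s+1$ looks, so $|S|\geqslant n-4f\geqslant n/2$. Each of the $T$ outputs therefore costs at most $(2\Delta/n)^2/(2\sigma_T^2)=\rho/T$.

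By \eqref{eq:rho}, each component is $(\epsilon/3,\delta/6)$-DP. Since the components are interleaved, we combine them by a hybrid argument, as in \cite{vw}. Switch them from a dataset to its neighbor one at a time. In each step the other two components have fixed datasets and independent coins, so the analyst can simulate them. The three steps give the parameters $\epsilon$ and $(1+e^{\epsilon/3}+e^{2\epsilon/3})\delta/6\leqslant\delta$. \qed

\section{Proof of Theorem~\ref{thm:error} (Aggregation Error)}
\label{apx:error}

Write $\cH_S=\cH\cap S$ and $\cB_S=S\setminus\cH$. We omit $t$ and $S$ from $x_i^t$, $a_i(S)$ and $\nu(S)$.

\begin{lemma}[Scores]
\label{lem:scores}
Suppose that \eqref{eq:het} holds, $|\cH_S|\geqslant n/2$ and $\nu>0$. Then:

1) for every $s\in[f]$, fewer than $s/2$ honest clients have $a_i\geqslant\nu\pi_s/6$;

2) for some $s\in[f]$, at least $s$ clients have $a_i\geqslant\nu\pi_s/3$.
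\end{lemma}
\begin{proof}
Let $W=\sum_{j:\zeta_j>\Lambda}(1-\Lambda/\zeta_j)v_jv_j^\top$. Then $Y=ZW$ and $\|W\|_F\leqslant\nu/\Lambda$. Let $\bar Y$ be the average of the honest rows of $Y$. For $i\in\cH_S$ we have $Y_i-\bar Y=W(x_i-\bar x_{\cH_S})$, so
\begin{equation}
\label{eq:dev}
\sum_{i\in\cH_S}\|Y_i-\bar Y\|^2=\operatorname{tr}\big(W\,\Sc(\cH_S)\,W\big)\leqslant\Gamma^2\|W\|_F^2\leqslant\frac{\nu^2}{81h}.
\end{equation}
The rows of $Y$ sum to zero. By Cauchy--Schwarz and $f\leqslant n/12$,
\begin{equation}
\label{eq:mean}
\|\bar Y\|=\frac{\|\sum_{i\in\cB_S}Y_i\|}{|\cH_S|}\leqslant\frac{\sqrt f\,\nu}{|\cH_S|}\leqslant\frac\nu{6\sqrt f}.
\end{equation}
So an honest client with $a_i\geqslant\nu\pi_s/6$ has $\|Y_i-\bar Y\|\geqslant\nu/(6\sqrt{sh})$. By \eqref{eq:dev}, there are at most $36s/81<s/2$ such clients. This proves the first claim.

By \eqref{eq:dev} and \eqref{eq:mean},
\[
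\sum_{i\in\cH_S}a_i^2\leqslant\frac{\nu^2}{81}+\frac{f\nu^2}{|\cH_S|}\leqslant\Big(\frac1{81}+\frac16\Big)\nu^2.
\]
Hence $\sum_{i\in\cB_S}a_i^2>\nu^2/2$. If the second claim failed, the $s$th largest Byzantine score would be below $\nu\pi_s/3$ for every $s\leqslant|\cB_S|$. Since $\sum_{s\leqslant f}\pi_s^2\leqslant2\sum_{s\leqslant f}(\frac1{sh}+\frac1f)=4$, this would give $\sum_{i\in\cB_S}a_i^2\leqslant4\nu^2/9$, a contradiction.
\end{proof}

\textbf{Bounding the Noise.} Draw all noise in advance. We need at most $T+4f+2$ Laplace variables and $T$ output noise vectors. For each of at most $2f+1$ alarms, we also need one variable for $\tilde\nu$ and $f$ variables per client. Consider the event on which:

1) every $\Lap(y)$ variable is at most $y\ell$ in absolute value;

2) every output noise vector has norm at most $\sigma_T(\sqrt d+\sqrt{2\ell})$;

3) for every alarm, the noise in $\tilde\nu$ is at most $\sigma\sqrt{2\ell}$ in absolute value, and for every client and every $s\in[f]$, the average of the first $s$ noise variables is at most $\sigma\sqrt{2\ell/s}$ in absolute value.

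By standard tail bounds, this event fails with probability at most
\[
\big(2T+4f+2+2(2f+1)(nf+1)\big)e^{-\ell}\leqslant n^3Te^{-\ell}=\beta.
\]
We assume it from now on. The rest of the argument is deterministic, so it holds for every Byzantine strategy. An alarm now implies $\nu\geqslant34\sigma\ell$, and the absence of an alarm implies $\nu\leqslant46\sigma\ell$.

\textbf{Bounding the Expulsions.} Ignore the cap on looks for the moment. We show by induction that each alarm ends with a removal in which most of the removed clients are Byzantine. If this holds for the earlier alarms, then at most $f$ honest clients have been expelled, so $|\cH_S|\geqslant n-2f\geqslant n/2$.

Since $h\leqslant\ell$, at an alarm we have $\sigma\sqrt{2\ell h}\leqslant\sqrt2\,\sigma\ell\leqslant\nu/24$. Hence $|\tilde\nu-\nu|\leqslant\nu/24$, and $|\tilde a_i-a_i|\leqslant\nu\pi_s/24$ at step $s$. A client with $a_i\geqslant\nu\pi_s/3$ passes the test at step $s$, because $\frac13-\frac1{24}\geqslant\frac14\cdot\frac{25}{24}$. So by the second part of Lemma~\ref{lem:scores}, the inner loop ends with a removal. Conversely, a client that passes at step $s$ has
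\[
a_i\geqslant\Big(\frac14\cdot\frac{23}{24}-\frac1{24}\Big)\nu\pi_s\geqslant\frac{\nu\pi_s}6.
\]
By the first part of Lemma~\ref{lem:scores}, fewer than half of the $s$ removed clients are honest. This completes the induction.

It follows that there are at most $f$ alarms and at most $2f$ expulsions. An alarm that expels $s$ clients uses $s+1\leqslant2s$ looks. So the cap of $4f$ looks is respected and the protocol never aborts.

\textbf{Putting It All Together.} When an output is published, $\|Z\|_{\op}\leqslant\Lambda+\nu\leqslant\Lambda+46\sigma\ell$. Both $\cB_S$ and $\cH\setminus S$ have at most $f$ elements, so \eqref{eq:scatter} gives
\begin{align*}
\|\bar x_S-\bar x_{\cH_S}\|&=\frac{\|\sum_{i\in\cB_S}(x_i-\bar x_S)\|}{|\cH_S|}\leqslant\frac{2\sqrt f\,(\Lambda+46\sigma\ell)}n,\\
\|\bar x_{\cH_S}-\mu\|&=\frac{\|\sum_{i\in\cH\setminus S}(x_i-\mu)\|}{|\cH_S|}\leqslant\frac{2\sqrt f\,\Gamma}n.
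\end{align*}
By \eqref{eq:params}, the sum of these two bounds is at most $b$. Adding the output noise gives $E_T$. \qed

\section{Proof of Theorem~\ref{thm:nw} (Guarantees of DP-NW)}
\label{apx:nw}

\textbf{Privacy.} Let $x$ and $x'$ differ in client $i$, and let $q$ and $q'$ be the corresponding minimizers. Let $\hat q$ and $\hat q'$ be these vectors with the $i$th entry set to $1$. This removes every term of \eqref{eq:K} that involves $i$, so $\hat q$ and $\hat q'$ both lie in $\mathcal K(x)\cap\mathcal K(x')$. Hence
\[
J(\hat q')\leqslant J(q')+2\leqslant J(\hat q)+2\leqslant J(q)+4.
\]
Since $J$ is $2$-strongly convex and $q$ minimizes it over $\mathcal K(x)$, we get $\|\hat q'-q\|^2\leqslant4$. Therefore $\|q-q'\|\leqslant3$ and $\|\omega-\omega'\|\leqslant12$. The normalizers of $p$ and $p'$ are at least $n/3$ and differ by at most $12\sqrt n$, and $\|\omega'\|\leqslant\sqrt n$. So
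\[
\|p-p'\|\leqslant\frac{12}{n/3}+\frac{\sqrt n\cdot12\sqrt n}{(n/3)^2}=\frac{144}n,
\]
and releasing $w$ is $\rho$-zCDP.

Changing one number in a list by $y$ changes the sorted list by at most $|y|$ in $\ell_1$ norm. Applying this in each coordinate gives $\|x_0-x_0'\|\leqslant\Delta/(n-2f)$. The vector $y_j$ is $1$-Lipschitz in $x_j$. It is also $1$-Lipschitz in $x_0$, because $y_j=x_j-(\mathrm{Id}-\Clip_{10\Gamma})(x_j-x_0)$. For fixed $w$, the sum $\sum_jw_jy_j$ therefore has sensitivity at most $\|w\|_\infty\Delta(1+\frac n{n-2f})\leqslant3\Delta\|w\|_\infty$. So Phase 3 is $\rho$-zCDP given $w$. By \eqref{eq:rho} and composition, DP-NW is $(\epsilon,\delta)$-DP.

\textbf{Error of the Exact Weights.} By \eqref{eq:scatter} and \eqref{eq:het}, the indicator vector of $[n]\setminus\cH$ lies in $\mathcal K(x)$. So $\sum_iq_i\leqslant J(q)\leqslant2f$ and $\sum_i(1-\omega_i)\leqslant8f\leqslant2n/3$. In particular $\|\omega\|_1\geqslant n/3$, and $p$ is a probability vector.

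The support of $p$ is $U=\{i:q_i<1/4\}$, which satisfies $|U|\geqslant n/3$ and $|U\cap\cH|\geqslant n/4$. Every pair in $U$ has coefficient at least $1/2$ in \eqref{eq:K}, so \eqref{eq:scatter} gives $\Sc(U)\preceq6\Gamma^2I$. Comparing both $\bar x_U$ and $\mu$ with $\bar x_{U\cap\cH}$ via \eqref{eq:scatter}, we get
\[
\|\bar x_U-\mu\|\leqslant\frac{(\sqrt6+1)\Gamma}{\sqrt{n/4}}\leqslant\frac{7\Gamma}{\sqrt n}.
\]
Hence
\begin{equation}
\label{eq:union}
\sum_{i\in U\cup\cH}(x_i-\mu)(x_i-\mu)^\top\preceq(6+49+1)\Gamma^2I\preceq64\Gamma^2I.
\end{equation}
The vector $\omega-\mathbf 1_{\cH}$ is supported on $U\cup\cH$ and has squared norm at most $8f+f$. Since $\sum_{i\in\cH}(x_i-\mu)=0$, it follows that
\begin{equation}
\label{eq:exact}
\Big\|\sum_ip_ix_i-\mu\Big\|\leqslant\frac3n\Big\|\sum_i\big(\omega_i-\mathbf 1[i\in\cH]\big)(x_i-\mu)\Big\|\leqslant\frac{72\sqrt f\,\Gamma}n.
\end{equation}

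\textbf{Effect of Clipping.} The trimmed mean is monotone in each input. If the Byzantine values in coordinate $j$ are all moved to $+\infty$, or all to $-\infty$, then only honest values remain after trimming. So $|x_{0,j}-\mu_j|\leqslant\frac1{n-2f}\sum_{i\in\cH}|x_{i,j}-\mu_j|$. By Cauchy--Schwarz,
\[
\|x_0-\mu\|\leqslant\frac{\sqrt{n\operatorname{tr}\Sc(\cH)}}{n-2f}\leqslant\frac{\sqrt{nk}\,\Gamma}{n-2f}\leqslant2\Gamma.
\]
By \eqref{eq:union}, $\|x_i-\mu\|\leqslant8\Gamma$ for $i\in U\cup\cH$, so $y_i=x_i$ for these clients. Every other client has $\|y_i-\mu\|\leqslant12\Gamma$. Hence $\sum_ip_iy_i=\sum_ip_ix_i$ and $\sum_i\|y_i-\mu\|^2\leqslant(k+144f)\Gamma^2$.

\textbf{The Final Result.} Since $p$ sums to $1$, the vector $w-p$ is a centered Gaussian whose entries sum to zero and whose covariance is at most $\sigma_1^2I$. Therefore
\[
\E\Big\|\sum_i(w_i-p_i)y_i\Big\|^2=\E\Big\|\sum_i(w_i-p_i)(y_i-\mu)\Big\|^2\leqslant\sigma_1^2(k+144f)\Gamma^2=O\Big(\frac{(k+f)G^2}{n\rho}\Big).
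\]
Also $\E\|w\|_\infty^2=O(n^{-2}+\sigma_1^2\ln n)$, so the noise in Phase 3 has second moment $O(d\Delta^2\ln n/(n^2\rho^2))$. Combining these two bounds with \eqref{eq:exact} and applying Markov's inequality gives the stated error. \qed

\end{document}
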